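# Cross-Monotonic Cost Shares Below 2: The Steiner Tree Game on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Steiner tree game, players located at the vertices of a graph with non-negative edge costs share the cost of connecting to a root. Jain and Vazirani gave a cross-monotonic cost sharing method for this game that is 2-budget balanced. Könemann, Leonardi, Schäfer and van Zwam proved that no smaller factor is possible in general graphs.

We ask which graphs force the factor 2, and show that no proper minor-closed class does. Every $K_h$-minor-free graph admits a cross-monotonic method that is $(2-\varepsilon_h)$-budget balanced, with $\varepsilon_h=\Omega(1/(h^8\log^2h))$. For fixed $h$ the method runs in polynomial time, after a randomized preprocessing step. In particular, the factor 2 can be beaten on planar graphs. It can also be beaten in metrics of bounded doubling dimension.

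Finally, we observe that $\varepsilon_h$ cannot exceed $O(h^{-1/3})$. The optimal factor for $K_h$-minor-free graphs is therefore $2-h^{-\Theta(1)}$.

## 1 Introduction

**The Steiner tree game.** An instance consists of a connected undirected graph $G=(V,E)$, non-negative edge costs $c$, a root $r\in V$, and a set of players, each located at a vertex. A set $Q$ of players is served by a tree that contains their vertices and the root. We write $\mathrm{opt}_Q$ for the least cost of such a tree.

**Cost sharing methods.** Given $Q$, a *cost sharing method* $\xi$ returns a tree of cost $c(Q)$ that serves $Q$, and a share $\xi_Q(v)\ge0$ for each $v\in Q$. It is *$\alpha$-budget balanced* if, for all $Q$,

$$\frac1\alpha\, c(Q)\le\sum_{v\in Q}\xi_Q(v)\le \mathrm{opt}_Q .$$

The left inequality is *cost recovery* and the right one is *competitiveness*. The method is *cross-monotonic* if $\xi_{Q'}(v)\le\xi_Q(v)$ whenever $v\in Q\subseteq Q'$. By a theorem of Moulin and Shenker [11], such a method yields a group-strategyproof mechanism with the same budget balance.

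Jain and Vazirani [6] obtained $\alpha=2$ for Steiner trees, and Könemann, Leonardi and Schäfer [8] extended this to Steiner forests. Building on Immorlica, Mahdian and Mirrokni [5], Könemann, Leonardi, Schäfer and van Zwam [9] then showed that 2 is optimal for Steiner trees, whatever the running time. Their instance has a large number of overlapping stars, and it contains large clique minors.

This raises the question of whether the lower bound applies to structured networks, such as planar ones. Planar Steiner tree has an approximation scheme [2], but good approximability does not give cross-monotonic shares [5]. To our knowledge, no factor below 2 was known for planar graphs.

**Our contribution:** We show that excluding any fixed minor suffices to break the bound.

**Theorem 1.** *For every $h\ge4$ there is an $\varepsilon_h=\Omega(1/(h^8\log^2h))$ such that every Steiner tree game on a $K_h$-minor-free graph has a cross-monotonic, $(2-\varepsilon_h)$-budget balanced cost sharing method. For fixed $h$, the shares and the tree are computable in polynomial time, after a preprocessing step that takes expected polynomial time and does not depend on $Q$.*

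These shares cannot be dual solutions of the undirected cut relaxation, or of the stronger lifted-cut relaxation of [9]. To see this, take a unit-cost wheel with the root at its center and $n$ players on the rim. The optimum is $n$, while the Hamiltonian path solution of [9, Lemma 4] has lifted-cut value $(n+1)/2$.

A part of the proof of Theorem 1 gives a second result.

**Theorem 2.** *If the shortest-path metric on $V$ has doubling dimension at most $p$, then the Steiner tree game has a cross-monotonic, $(2-\Omega(16^{-p}))$-budget balanced cost sharing method. It runs in polynomial time for fixed $p$.*

For a graph class $\mathcal G$, let $\alpha(\mathcal G)$ be the infimum of all $\alpha$ such that every Steiner tree game on a graph in $\mathcal G$ has a cross-monotonic $\alpha$-budget balanced method. Here we place no limit on running time.

**Theorem 3.** *A minor-closed class $\mathcal G$ satisfies $\alpha(\mathcal G)<2$ if and only if it is not the class of all graphs. For the $K_h$-minor-free graphs, $\alpha(\mathcal G)=2-h^{-\Theta(1)}$ as $h\to\infty$.*

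Our method raises the Jain–Vazirani shares by a factor $1+\varepsilon$ and grants rebates in two local situations. Competitiveness holds in every graph, provided that the vertex partitions used by the method are sparse. For cost recovery, we show that large total rebates allow us to build a tree that is cheaper than the minimum spanning tree.

The closest earlier argument is that of Byrka, Grandoni and Traub [3] for the bidirected cut relaxation: either the dual can be grown faster, or the spanning tree can be improved. They contract improving components before growing the dual, which need not preserve cross-monotonicity. By [9], no cross-monotonic version of their conclusion holds in general graphs. Improvement by three-terminal components is due to Zelikovsky [13]. Our Lemma 8 is in the spirit of the multiscale length estimates of Jones [7].

The improvement we prove for planar graphs is very small, and we have not optimized it. We leave open the exact planar factor, and whether Theorem 1 extends to Steiner forests.

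**Organization of the paper:** Section 2 recalls the method of [6], defines ours, and proves cross-monotonicity. Section 3 proves competitiveness. Section 4 proves cost recovery and completes Theorems 1 and 2. Section 5 proves Theorem 3.

## 2 A cross-monotonic method with rebates

We contract all zero-cost edges. Players at the root pay nothing, and players at the same vertex split its share equally. We may therefore treat $Q$ as a set of vertices, called *terminals*, that always includes $r$. We write $\mathrm{opt}=\mathrm{opt}_Q$.

We regard each edge $e$ as a segment of length $c(e)$. We write $d$ for shortest-path distance and $|P|$ for the length of a union of segments $P$.

**The method of Jain and Vazirani.** The *moats* at time $t>0$ are the components of the graph on $Q$ that joins $u$ and $v$ when $d(u,v)\le2t$. A moat is *active* if it does not contain $r$. Let $n(t)$ be the number of active moats, and put

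$$D:=\int_0^\infty n(t)\,dt .$$

A minimum spanning tree of $(Q,d)$ costs $2D$, and $D\le\mathrm{opt}\le2D$. In our normalization, the method of [6] charges every active moat at rate 1 and splits the charge equally among its terminals.

**Cells.** Let $G$ be $K_h$-minor-free. We use two known results.

* (Kostochka [10], Thomason [12].) There is a $\mu=O(h\sqrt{\log h})$, with $\mu\geq 1$, such that every simple $K_h$-minor-free graph on $N$ vertices has at most $\mu N$ edges.
* (Conroy and Filtser [4, Theorem 5].) There is an $\omega=O(h^4)$ such that, for every $\Delta>0$, one can find in expected polynomial time a family of vertex sets with the following properties. Each set has diameter at most $\Delta$ under $d$. Each ball of radius $\Delta/9$ in $(V,d)$ lies in some set. Each vertex lies in at most $\omega$ sets.

At time $t$, let $\Delta$ be the largest integer power of 2 that is at most $t/400$. Assign every vertex to a set containing its ball of radius $\Delta/9$. This partitions $V$ into *cells*, independently of $Q$, such that:

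* **(C1)** Every cell has diameter at most $t/400$.
* **(C2)** Every vertex set of diameter at most $t/7200$ meets at most $\omega$ cells.

For (C2), fix a vertex $x$ of the set. Every vertex of the set is assigned to a member of the family that contains $x$.

Fix a representative vertex in each cell. For a moat $M$, let $\widehat M$ be the set of representatives of the cells that meet $M$.

**Parameters.** Let $\eta=1/200$, $L=280$ and $a=8L$, so that $4\le(1+\eta)^L\le5$. We set

$$k=\lceil(\kappa+2)\mu^2\rceil,\qquad K=C_1k\omega,\qquad \varepsilon=\frac1{C_2kK},$$

where $\kappa$, $C_1$ and $C_2$ are sufficiently large absolute constants. Thus $\varepsilon=\Omega(1/(h^8\log^2h))$.

**Exposed moats.** A vertex $x$ is a *hub* at time $t$ if there are $k$ terminals within distance $1.01t$ of $x$ that are pairwise more than $2t$ apart. We call these terminals its *witnesses*. A moat is *exposed* if one of its terminals is within distance $1.01t$ of a hub.

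The first rebate goes to exposed moats. It is needed because the shares of [6] are already nearly optimal on a large star.

**Flagged moats.** The shares of [6] are also nearly optimal on the weighted binary trees of Borchers and Du [1], which have no hubs. The second rebate deals with these.

For $X\subseteq V$ and $u,v\in X$, let $\tau_X(u,v)$ be the least $t$ such that $u$ and $v$ are joined by a sequence in $X$ with steps of length at most $2t$. For a triple $v_1,v_2,v_3\in X$, repetitions allowed, let $\tau_1$ be the smallest of the three pairwise values. The other two values are equal, and we call them $\tau_2$. Define

$$g(X):=\max\Big\{2\tau_1+2\tau_2-\sum_{i=1}^3d(z,v_i)\;:\;v_1,v_2,v_3\in X,\ z\in V\Big\}.$$

If $M$ is a moat, then $\tau_M$ agrees with $\tau_Q$ on $M$.

A moat $M$ is *flagged* at time $t$ if $|\widehat M|\le K$ and $g(\widehat M)\ge t/10$. This depends only on the set of cells that $M$ meets.

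**Lemma 1.** *A moat $M$ that is flagged at time $t$ has $g(M)\ge t/20$. Conversely, $M$ is flagged if $|\widehat M|\le K$ and $g(M)\ge t/8$.*

*Proof.* The map from $M$ onto $\widehat M$ moves each point by at most $t/400$. It therefore changes each value $\tau(u,v)$ and each distance $d(z,v)$ by at most $t/400$. Hence $|g(M)-g(\widehat M)|\le7t/400$, which gives both claims. ∎

**The cost shares.** At time $t$, an active moat $M$ pays at rate

$$f_t(M):=1+\varepsilon-a\varepsilon\cdot\mathbf 1[M\text{ is exposed}]-ak\varepsilon\cdot\mathbf 1[M\text{ is flagged}].$$

For large $C_2$ we have $f_t(M)\ge1/2$. The payment is split equally among the cells that meet $M$, and then equally among the terminals in each cell. By (C1), all terminals of a cell belong to one moat.

Let $M_t(v)$ and $C_t(v)$ be the moat and the cell of $v$ at time $t$. Then

$$\xi_Q(v):=\int_{t:\ r\notin M_t(v)}\frac{f_t(M_t(v))}{|\widehat{M_t(v)}|\cdot|C_t(v)\cap Q|}\,dt .\tag{1}$$

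Let $e(t)$ be the number of exposed active moats and put $S:=\int e(t)\,dt$. Let $F$ be the corresponding integral for flagged active moats. Then

$$\sum_{v}\xi_Q(v)=D+\varepsilon\,(D-aS-akF).\tag{2}$$

A moat may lose its flag when terminals are added. The next lemma shows that its players never pay more as a result.

**Lemma 2.** *$\xi$ is cross-monotonic.*

*Proof.* Let $v\in Q\subseteq Q'$ and fix $t$. Let $M\subseteq M'$ be the moats of $v$ for $Q$ and $Q'$. We may assume that $M'$ is active, and then so is $M$. Write $f,f'$ for their rates and $j\le j'$ for the numbers of cells they meet. Since $|C_t(v)\cap Q|\le|C_t(v)\cap Q'|$, it suffices to show $f'/j'\le f/j$.

A hub for $Q$ is a hub for $Q'$, so $M'$ is exposed if $M$ is. Hence $f'\le f$ unless $M$ is flagged and $M'$ is not. In that case $j\le K$ and $j'\ge j+1$. For large $C_2$ we have $ak\varepsilon\le1/(2K)\le f/j$. Therefore $f'\le f+f/j$, and $f'/j'\le f/j$ follows. ∎

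## 3 Competitiveness

Let $\sigma:=\mathrm{opt}-D$. We show that the rebates cancel the surcharge $\varepsilon D$, up to an amount that $\sigma$ can absorb. The only properties of $G$ used in this section are (C1) and (C2).

Let $T$ be an optimal tree, hanging from $r$. Its leaves are terminals. For a point $x\in T$, let $T_x$ be the subtree below $x$ and $Q_x$ the set of terminals in $T_x$. The *level* $\psi(x)$ is the distance in $T$ from $x$ to the nearest terminal.

The function $\psi$ is piecewise linear with slopes $\pm1$. So the length of a subset of $T$ is the integral over $t$ of its number of points on level $t$. We ignore the finitely many levels that contain a vertex or a local maximum of $\psi$.

A point is *rising* if $\psi$ increases there in the direction of the root. Let $U$ be the set of all other points. If a path $P$ runs upward from $x$ to $y$, then

$$\psi(y)-\psi(x)=|P|-2|P\cap U|.\tag{3}$$

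A rising point $x$ on level $t$ is *clean* if:

1. $T_x$ is a component of $\{\psi\le t\}$, and $Q_x$ is a moat at time $t$;
2. every terminal of $Q_x$ is within distance $(1+\eta)t$ of $x$ in $T$.

Distinct clean points on one level have disjoint subtrees and give distinct active moats. Let $B$ be the set of points that are not clean. Let $u(t)$ and $b(t)$ count the points of $U$ and of $B$ on level $t$.

We also fix a decomposition of $T$ into edge-disjoint downward paths, called *spines*. Each spine ends in a leaf, and after its first edge it always continues toward a deepest leaf.

**Lemma 3.** *$|U|\le\sigma$ and $|B|\le404\sigma$.*

*Proof.* Let $w(t)$ be the number of rising points on level $t$. They are exactly the top points of the components of $\{\psi\le t\}$ that avoid $r$. Every component contains a terminal, and its terminals lie in one moat. Hence $w(t)\ge n(t)$, and

$$\sigma=|U|+\int(w(t)-n(t))\,dt .$$

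In particular $|U|\le\sigma$.

If the component with top point $x$ is not all of $T_x$, it has a lower boundary point, which lies in $U$. At most $2(w(t)-n(t))$ components share their moat with another component. So at most $u(t)+2(w(t)-n(t))$ rising points on level $t$ violate condition 1.

For condition 2, consider a spine with leaf $v$. Let $x$ be its highest point whose distance to $v$ in $T$ is at least $(1+\eta)\psi(x)$, and let $P$ be the path from $v$ to $x$. Every rising point of the spine that violates condition 2 lies on $P$. By (3),

$$|P\cap U|\ge\frac{\eta}{2(1+\eta)}|P|=\frac{|P|}{402}.$$

Summing over the spines, these points have total length at most $402|U|$. Altogether $|B|\le404|U|+2\int(w-n)\le404\sigma$. ∎

Call a clean point $x$ *rich* if $g(Q_x)\ge\psi(x)/8$. Let $y(t)$ count the rich points on level $t$, and put $Y:=\int y(t)\,dt$. Most rich points give flagged moats.

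**Lemma 4.** *$Y\le F+D/(8Lk)$.*

*Proof.* Let $m(\ell)$ be the number of spines of length at least $\ell$, so that $\int m(\ell)\,d\ell=\mathrm{opt}$. Fix $t$, put $\ell=t/21600$, and call a spine *long* if its length is at least $\ell$.

Let $x$ be clean on level $t$. The spine through $x$ is long. The part of $T$ that hangs from the first edge of a short spine has depth less than $\ell$. Walking upward, we see that every point of $T_x$ is within distance $\ell$ of a point of $T_x$ on a long spine.

A long spine meets at most one of the subtrees $T_x$ of this level, in a segment of length at most $(1+\eta)t$. Cut that segment into $O(1)$ pieces of length at most $\ell$. The terminals within distance $\ell$ of one piece form a set of diameter at most $3\ell=t/7200$. By (C2),

$$\sum_{x\text{ clean on level }t}|\widehat{Q_x}|=O\big(\omega\cdot m(t/21600)\big).$$

Integrating over $t$, the clean points with $|\widehat{Q_x}|>K$ have total length $O(\omega\cdot\mathrm{opt}/K)$. For large $C_1$ this is at most $D/(8Lk)$. Every other rich point gives a flagged active moat, by Lemma 1. ∎

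We now follow clean points upward, and show that many of them soon reach an exposed moat, a rich point, or the set $B$.

**Lemma 5.** *$D\le a\,(S+kF+1000k\sigma)$.*

*Proof.* Fix $t$ and let $t_i=(1+\eta)^it$ for $0\le i\le L$. From every clean point on level $t_0$ start a *track*. It moves from a clean point on level $t_i$ to the clean point on level $t_{i+1}$ above it, as long as one exists. Tracks that meet coincide from then on.

*Step 1: a point $x$ on level $t_i$ that carries three tracks is rich.*

Choose terminals $v_1,v_2,v_3$ below the starting points of the three tracks. Let $t_j$ be the first level on which two of the tracks meet, say those of $v_1$ and $v_2$. Let $t_{j'}$ be the first level on which all three meet. Then $1\le j\le j'\le i$.

Distinct clean points give distinct moats. Hence the triple has $\tau_1>t_{j-1}\ge t$ and $\tau_2>t_{j'-1}$. Also $\tau_1\le\tau_2\le t_i\le5t$.

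Join $v_2$ to the first meeting point, and join $v_1$ and $v_3$ to the second. By condition 2, the subtree of $T$ spanning the triple has length at most

$$(1+\eta)(t_j+2t_{j'})\le(1+\eta)^2(\tau_1+2\tau_2).$$

Taking for $z$ the median of the triple in $T$, we obtain

$$g(Q_x)\ge\tau_1-0.011\,(\tau_1+2\tau_2)\ge t-0.165t\ge t_i/8 .$$

*Step 2: counting lost points.*

A point of a track on level $t_i$, with $i<L$, is *lost* if the track ends there or its next point carries at least three tracks. We claim that the number $\lambda_i$ of lost points on level $t_i$ satisfies

$$\lambda_i\le e(t_i)+k\Big(b(t_{i+1})+y(t_{i+1})+\frac{400}{t_i}\int_{t_i/2}^{2t_i}u(s)\,ds\Big).\tag{4}$$

At most $e(t_i)$ lost points have exposed moats. For every other lost point $x$, let $P_x$ be the upward path of length $2\eta t_i$ from $x$. It exists because $x$ is at distance at least $t_i$ from $r$ in $T$.

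No point lies on $k$ of these paths. Otherwise the lowest common ancestor of their starting points is a vertex $z$ on all $k$ paths. Each starting point has a terminal at distance $t_i$ below it. These $k$ terminals lie in distinct moats and within distance $(1+2\eta)t_i=1.01t_i$ of $z$. So $z$ is a hub and their moats are exposed, a contradiction.

If $P_x$ contains a point on level $t_{i+1}$, that point lies in $B$ or, by Step 1, is rich. At most $k(b(t_{i+1})+y(t_{i+1}))$ paths are of this kind.

Otherwise (3) gives $|P_x\cap U|\ge\eta t_i/2=t_i/400$. All levels on $P_x$ lie in $[t_i/2,2t_i]$, so the last term of (4) bounds the number of these paths. This proves (4).

*Step 3: integration.*

On each track, consider the last point that carries at most two tracks. It is either lost or on level $t_L$. So the number of clean points on level $t$ is at most $2n(t_L)+2\sum_{i<L}\lambda_i$.

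We integrate over $t$, using $t_L\ge4t$, $t_i\ge t$ and $400\ln4<555$. This gives

$$\mathrm{opt}-|B|\le\frac D2+2L\big(S+k(|B|+Y+555|U|)\big).$$

With $D\le\mathrm{opt}$ and Lemma 3, we get $D/2\le2L(S+kY+1000k\sigma)$. Lemma 4 then yields $D/4\le2L(S+kF+1000k\sigma)$. ∎

For large $C_2$ we have $1000ak\varepsilon\le1$. Equation (2) and Lemma 5 now give the result of this section.

**Corollary 1.** *$\xi$ is competitive: $\sum_v\xi_Q(v)\le D+1000ak\varepsilon\sigma\le\mathrm{opt}$.*

## 4 Cost recovery on minor-free graphs

Fix a minimum spanning tree $\mathcal T$ of $(Q,d)$. Its edges of length at most $2t$ form spanning trees of the moats at time $t$.

An *exchange at time $t$* deletes some edges of $\mathcal T$ with lengths in $[t/20,4t]$ and adds some paths of $G$. The ends of each deleted edge must remain connected through the added paths and the undeleted edges of $\mathcal T$ of length at most $4t$. The *saving* of the exchange is the deleted length minus the added length.

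**Lemma 6.** *Suppose that for each $t$ we have an exchange with saving $\Gamma(t)\ge0$. For some $\theta\in[1,100)$, performing the exchanges at all times $\theta\cdot100^j$, $j\in\mathbb Z$, gives a Steiner tree of cost at most $2D-\frac15\int_0^\infty\Gamma(t)\,\frac{dt}t$.*

*Proof.* These exchanges delete edges from disjoint ranges of lengths. The connection that replaces an edge deleted at step $j$ uses only added paths, surviving edges, and edges deleted at earlier steps. By induction on $j$, the result is connected.

The total saving is $\sum_j\Gamma(\theta\cdot100^j)$. Its integral over $[1,100)$ against $d\theta/\theta$ equals $\int\Gamma(t)\,dt/t$. The claim follows since $\ln100<5$. ∎

We now define two families of exchanges, one for each rebate. Our method returns the cheapest tree obtained from either family and any $\theta$. Let $\gamma:=2D-c(Q)\ge0$. For each family, Lemma 6 gives

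$$\int_0^\infty\Gamma(t)\,\frac{dt}t\le5\gamma.\tag{5}$$

**Exchanges for flagged moats.** In each flagged active moat $M$ at time $t$, take $v_1,v_2,v_3,z$ attaining $g(M)$, with $\tau_M(v_1,v_2)=\tau_1$. Add shortest paths from $z$ to the three terminals.

Delete a longest edge on the $v_1v_2$-path of $\mathcal T$. It has length $2\tau_1$. The terminal $v_3$ is still connected in $\mathcal T$ to one of $v_1,v_2$. Delete a longest edge on that path too. It has length $2\tau_2$.

**Lemma 7.** *These operations form an exchange at time $t$, and $F\le100\gamma$.*

*Proof.* We have $\sum_id(z,v_i)\ge d(v_1,v_3)\ge2\tau_2$. So $2\tau_1\ge g(M)\ge t/20$ by Lemma 1. Also $2\tau_2\le2t$. Thus both deleted edges have admissible lengths.

The spanning tree of $M$ falls into three parts, each containing one $v_i$, and the added paths reconnect them. Each flagged active moat saves at least $t/20$. Now apply (5). ∎

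**Exchanges for exposed moats.** A hub $x$ at time $t$ is *free* if $d(x,Q)>0.99t$. Let $H_t$ be a maximal set of free hubs that are pairwise more than $0.9t$ apart. Let $e_1(t)$ be the number of active moats exposed by a free hub.

Each such moat has a terminal within distance $1.91t$ of a hub of $H_t$. Assign it to one such hub. If a hub receives $m\ge23$ moats, add a path of length at most $1.91t$ from the hub to each of them.

These $m$ moats lie in a single moat at time $2t$. After contracting the moats at time $t$, the edges of $\mathcal T$ with lengths in $(2t,4t]$ form a forest. The added paths identify disjoint groups of nodes, each group within one of its trees. We may therefore delete $\sum(m-1)$ of these edges, where the sum is over the hubs used.

This is an exchange. A hub with $m$ moats saves at least $2t(m-1)-1.91tm=(0.09m-2)t$ if $m\geq 23$, and this expression is negative for smaller $m$. Hence the saving $\Gamma(t)$ satisfies

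$$e_1(t)\le12\,\Gamma(t)/t+23\,|H_t|.\tag{6}$$

It remains to bound $|H_t|$, and the number of moats exposed by hubs that are not free. The same terminals may serve as witnesses at many scales, so these bounds must hold after integration over $t$. The next lemma provides this, and is valid in every graph.

**Lemma 8.** *There is a function $q\ge0$ with $\int_0^\infty q(t)\,dt\le6500\,\mathrm{opt}$ and the following property. Let $t>0$, $\kappa\ge5600$, $X\subseteq V$ and $A\subseteq Q$ with $|A|\ge\kappa|X|$. Suppose that the terminals of $A$ are pairwise at least $t/100$ apart and that each is within distance $2t$ of $X$. Then $|X|\le q(t)/\kappa$.*

*Proof.* Let $\Phi(s)$ be the infimum length of a connected finite union of closed segments that comes within distance $s$ of every terminal. A single point is allowed. The function $\Phi$ is non-increasing and takes values in $[0,\mathrm{opt}]$. Define

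$$q(t):=800\cdot\frac{\Phi(t/400)-\Phi(8t)}t .$$

Writing the difference as an integral against $-d\Phi$ and changing the order of integration gives $\int q\le800\ln(3200)\,\mathrm{opt}\le6500\,\mathrm{opt}$.

Assume $X\ne\emptyset$, and let $R$ be feasible for $\Phi(t/400)$. For each $v\in A$ choose $v'\in R$ within distance $t/400$ of $v$, and a *center* $x(v)\in X$ within distance $3t$ of $v'$. The points $v'$ are pairwise at least $t/200$ apart.

Split $R$ into the Voronoi regions of the points $v'$, using distances within $R$ and breaking ties by a fixed order. Their closures are connected *pieces* $R_v$ that overlap in finitely many points. Each piece has length at least $t/400$.

Call two centers adjacent if they own intersecting pieces. Since $R$ is connected, this defines a connected graph on the centers in use. Take a spanning tree of it, and for each of its edges mark two pieces that realize the adjacency. At most $2|X|$ pieces are marked.

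Build $R'$ from the centers in use by treating each piece $R_v$ as follows.

* If it is marked, keep it and join $v'$ to $x(v)$ by a shortest path.
* If it is unmarked and has length at most $4t$, discard it.
* Otherwise, shrink it to a ball around $v'$ in its own metric, so that its length drops by exactly $4t$. Then join $v'$ to $x(v)$ by a shortest path.

The set $R'$ is connected. Every point of $R$ is within distance $7t$ of it, so $R'$ is feasible for $\Phi(8t)$.

Each marked piece adds at most $3t$ to the length. Each unmarked piece saves at least $t/400$. Therefore

$$|R|-|R'|\ge(|A|-2|X|)\frac t{400}-6t|X|\ge\frac{\kappa|X|t}{800}.$$

Taking the infimum over $R$ proves the lemma. ∎

To apply Lemma 8 to $H_t$, we need to show that free hubs cannot share too many of their witnesses. This is the step that fails in the instance of [9].

**Lemma 9.** *There is a set $A\subseteq Q$ with $|A|\ge\kappa|H_t|$ whose terminals are pairwise at least $t/100$ apart and within distance $1.01t$ of $H_t$.*

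*Proof.* Scale distances so that $t=1$, and write $H=H_t$. We use the following count twice.

*Counting ports.* Consider $N$ disjoint, closed, connected unions of segments, called *bodies*, and $N'$ points outside them, called *sites*. Suppose that each body has some *ports*, which are points of it that are pairwise more than $2\ell$ apart. Suppose also that each port has a path of length at most $\ell$ to a site, meeting the bodies only in its first point. Then there are at most $\mu(N+N')$ ports.

To see this, subdivide $G$ so that the bodies and paths are subgraphs. The graph remains $K_h$-minor-free, since $h\ge4$. Remove the first vertex of each path, and split the union of what remains into the connected Voronoi regions of the sites. Each port is adjacent to a region whose site is within distance $\ell$ of that port. So different ports of one body give different regions. Contracting all bodies and regions yields a simple minor with at most $N+N'$ vertices and at least as many edges as there are ports. This proves the count.

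*Legs.* Fix $k$ witnesses for each hub of $H$. Let $A$ be a maximal subset of all these witnesses with pairwise distances at least $0.01$. Replace each witness by a terminal of $A$ within distance $0.01$. Each $x\in H$ now has $k$ terminals of $A$ that are pairwise more than $1.98$ apart.

Fix shortest paths from $x$ to these terminals, called *legs*. Their lengths lie in $(0.99,1.02]$. The *position* of a point on a leg is its distance from the hub of that leg. We record two facts.

**(a)** The points at position $s$ on two legs of the same hub are more than $1.98-2(1.02-s)=2s-0.06$ apart.

**(b)** A point at position $s>0.4$ is at distance more than $0.4$ from every hub $x'\in H$.

Fact (b) is clear if $x'$ is the hub of the leg. Otherwise, a distance of at most $0.4$ would force $s>0.5$, because the hubs are more than $0.9$ apart. Then $d(x',Q)\le0.4+0.52<0.99$, although $x'$ is free.

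*First application.* The bodies are the closed balls of radius $0.4$ around the hubs of $H$. They are disjoint. Call the part of a leg at positions $(0.4,0.58]$ its *middle*. Choose a maximal family of pairwise disjoint middles, and let $N'$ be its size. The sites are the far ends of the chosen middles.

The ports are the points at position $0.4$ on all legs. From a port, follow its middle to a chosen middle, and then follow that one to its far end. This route has length at most $0.36$ and, by (b), avoids the bodies after its first point. By (a), the ports of one body are more than $0.74$ apart. Hence

$$k|H|\le\mu(|H|+N').$$

*Second application.* Enlarge each body by the parts at positions $(0.4,0.54]$ of its chosen middles. The bodies remain disjoint, and all their points are at distance more than $0.99-0.54=0.45$ from $Q$. The sites are the terminals of $A$.

The ports are the $N'$ points at position $0.54$ on the chosen middles. From a port, follow the rest of its leg, which has length at most $0.48$. Up to position $0.58$, this path avoids the bodies by (b) and the disjointness of the chosen middles. After that it is within distance $0.44$ of $Q$, so it avoids them again. By (a), the ports of one body are more than $1.02$ apart. Hence

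$$N'\le\mu(|H|+|A|).$$

The two inequalities give $|A|\ge(k/\mu^2-2)|H|\ge\kappa|H|$. ∎

**Lemma 10.** *$S\le60\gamma+D/(2a)$.*

*Proof.* Lemmas 8 and 9 give $|H_t|\le q(t)/\kappa$.

Now consider an active moat $M$ exposed by a hub $x$ that is not free. Some terminal is within distance $0.99t$ of $x$. Hence all terminals within distance $1.01t$ of $x$ lie in one moat, which must be $M$. In particular, $M$ contains the $k$ witnesses of $x$.

Choose one such hub for each of these moats. The chosen hubs are distinct, and all their witnesses are pairwise more than $2t$ apart. Since $k\ge\kappa$, Lemma 8 shows that there are at most $q(t)/\kappa$ such moats.

With (6), we obtain $e(t)\le12\Gamma(t)/t+24q(t)/\kappa$. Integrating and using (5) gives $S\le60\gamma+O(D/\kappa)$. For large $\kappa$ the last term is at most $D/(2a)$. ∎

We can now complete the two upper bounds.

*Proof of Theorem 1.* Lemma 2 and Corollary 1 give cross-monotonicity and competitiveness. By (2) and Lemmas 7 and 10,

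$$\sum_v\xi_Q(v)\ge\Big(1+\frac\varepsilon2\Big)D-160ak\varepsilon\gamma\ge\Big(1+\frac\varepsilon2\Big)\Big(D-\frac\gamma2\Big)=\Big(1+\frac\varepsilon2\Big)\frac{c(Q)}2 .$$

The second inequality uses $1000ak\varepsilon\le1$. The budget balance factor is thus at most $2/(1+\varepsilon/2)\le2-\varepsilon/2$, and we take $\varepsilon_h=\varepsilon/2$.

It remains to check the running time. The preprocessing step computes the cells. Only polynomially many scales $\Delta$ are needed, because below the least edge cost all cells are single vertices. For fixed $h$, hubs can be found by enumerating $k$-tuples of terminals.

Make all choices greedily in a fixed order. Then the integrand of (1) and both families of exchanges are step functions of $t$. They change only where the cells change, or where $t$ equals a fixed multiple of a distance or of a value $g(\widehat M)$. There are polynomially many such times. So (1) is a sum of polynomially many terms, and only polynomially many values of $\theta$ need to be tried. ∎

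*Proof of Theorem 2.* Take as cells the Voronoi regions of a maximal set of vertices that are pairwise more than $\Delta/2$ apart. Then (C1) holds, and so does (C2) with $\omega=4^p$.

Put $k=\lfloor2^p\rfloor+1$. A ball of radius $1.01t$ is covered by at most $2^p$ sets of diameter at most $1.01t$. So there are no hubs, and $S=0$.

Lemmas 1 to 7 use no other property of $G$. The preceding proof therefore applies without Lemmas 8 to 10, and gives $\varepsilon=\Omega(1/(k^2\omega))=\Omega(16^{-p})$. ∎

## 5 A lower bound for $K_h$-minor-free graphs

We use the following quantitative form of the lower bound, which is proved in [9, Section 4]. For every integer $\ell\ge2$ there is a Steiner tree game with $\ell^3$ players in which every cross-monotonic $\alpha$-budget balanced method has

$$\alpha\ge\frac{2\ell^2+\ell+1}{\ell^2+4\ell+2}\ge2-\frac7\ell .\tag{7}$$

Every edge of its graph is incident to a player or to the root. Together with Theorem 1, this gives our last result.

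**Theorem 3.** *A minor-closed class $\mathcal G$ satisfies $\alpha(\mathcal G)<2$ if and only if it is not the class of all graphs. For the $K_h$-minor-free graphs, $\alpha(\mathcal G)=2-h^{-\Theta(1)}$ as $h\to\infty$.*

*Proof.* A minor-closed class that omits some graph omits $K_h$ for some $h\ge4$. Then $\alpha(\mathcal G)<2$ by Theorem 1. For the class of all graphs, (7) gives $\alpha(\mathcal G)\ge2$.

The graph in (7) has a vertex cover of size $\ell^3+1$. At most one branch set of a clique minor can avoid a vertex cover, so this graph has no $K_{\ell^3+3}$ minor. Choose $\ell=\lfloor(h-3)^{1/3}\rfloor$. For the $K_h$-minor-free graphs we obtain

$$2-O(h^{-1/3})\le\alpha(\mathcal G)\le2-\Omega\big(1/(h^8\log^2h)\big).\qquad∎$$
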